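# A short proof of the Simoncini–Benzi eigenvalue bounds for the Hermitian and skew-Hermitian splitting preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simoncini and Benzi bounded the eigenvalues of a nonsingular saddle point matrix, with symmetric positive semidefinite (1,1) block and zero (2,2) block, under Hermitian and skew-Hermitian splitting preconditioning. We give a short, self-contained proof of their theorem in full. All the bounds come from one identity $Aw=Dw$, where $A$ is the (1,1) block and $D$ has explicit eigenvalues. An inner product settles the nonreal case and a norm settles the real case. For positive definite $A$, the same argument shows that the spectrum is real whenever the parameter is at most the smallest eigenvalue of $A$, and it locates the two clusters that form below this threshold.

**Key words.** saddle point problems, HSS preconditioner, eigenvalue inclusion, residual bound

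**AMS subject classifications.** 65F08, 65F10, 15A42

## 1. Introduction

Consider a linear system whose coefficient matrix has the saddle point form

$$
\mathcal A=\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}=\mathcal H+\mathcal S,\qquad
\mathcal H=\begin{pmatrix}A&0\\0&0\end{pmatrix},\quad
\mathcal S=\begin{pmatrix}0&B^T\\-B&0\end{pmatrix}. \tag{1.1}
$$

Our standing assumptions are that $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, that $B\in\mathbb R^{m\times n}$ has rank $m\le n$, and that $\ker A\cap\ker B=\{0\}$. Then $\mathcal A$ is nonsingular. Indeed, if $\mathcal Ax=0$ with $x=[u;v]$ real, then $u^TAu=x^T\mathcal Ax=0$ and $Bu=0$, so $u=0$, and $B^Tv=0$ gives $v=0$.

For $\alpha>0$, the Hermitian and skew-Hermitian splitting (HSS) preconditioner is the nonsingular matrix $\mathcal P=(2\alpha)^{-1}(\mathcal H+\alpha I)(\mathcal S+\alpha I)$. The eigenvalues $\eta$ of $\mathcal P^{-1}\mathcal A$ are those of

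$$
2\alpha\,\mathcal Ax=\eta\,(\mathcal H+\alpha I)(\mathcal S+\alpha I)x. \tag{1.2}
$$

The HSS iteration is due to Bai, Golub, and Ng [1], and Benzi and Golub [4] developed it into a preconditioner for saddle point problems. Special cases such as $A=I$ were analyzed in [2, 3]. Under the assumptions above, Simoncini and Benzi [9, Theorem 2.2] enclosed the real and the nonreal eigenvalues of (1.2) in terms of the extreme eigenvalues of $A$ and singular values of $B$. Later work [6, 7] treats a nonzero (2,2) block.

Our purpose is to give a simpler proof of the theorem of [9], stated below as Theorem 2.2. The original proof is the simplest one known to us, and we retain its opening steps: a change of spectral variable, the elimination of $v$, and the choice of test vector. We simplify what follows in two ways.

* For real eigenvalues, [9] distinguishes several cases for the eigenvector and the eigenvalue. Its lower bound needs a second elimination, a singular value decomposition, and an estimate for a resolvent. We replace all of this by a one-line norm inequality, which yields positivity and both bounds together.
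* For nonreal eigenvalues, [9] solves a quadratic in the transformed variable and estimates three quotients while transforming back. We use two Rayleigh quotients and read $\Re(\eta)$ and $|\eta|^2$ off the coefficients of a quadratic in $\eta$ itself.

The tools are classical. The norm inequality is the residual bound for symmetric matrices [8, Chapter 4], and polynomials with Rayleigh quotients as coefficients are widely used for saddle point spectra; see, e.g., [5]. No result of [9] is assumed. We also record some sharper statements that the proof yields. We have not compared these with the full texts of [6, 7] and claim no priority for them.

Throughout, $\lambda_1$ and $\lambda_n$ are the largest and smallest eigenvalues of $A$, and $\sigma_1\ge\dots\ge\sigma_m>0$ are the singular values of $B$. The norm is Euclidean, and $w^*$ is the conjugate transpose of $w$.

## 2. Eigenvalue bounds

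Replacing $(A,B,\alpha)$ by $(A/\alpha,B/\alpha,1)$ changes neither $\mathcal P^{-1}\mathcal A$ nor any of the bounds and conditions stated below for general $\alpha$. We therefore take $\alpha=1$ in all proofs. With this normalization, put

$$
K=I+B^TB,\qquad T=I-K^{-1}=B^TBK^{-1}.
$$

The matrix $T$ is symmetric. Its eigenvalues are $0$, with multiplicity $n-m$, and

$$
t_i=\frac{\sigma_i^2}{1+\sigma_i^2},\qquad 1>t_1\ge\dots\ge t_m>0 .
$$

**Lemma 2.1.** *Let $\alpha=1$ and let $\eta$ be an eigenvalue of (1.2). Then $\eta\ne0,2$, and with $\theta=\eta/(2-\eta)$ there is a unit vector $w\in\mathbb C^n$ such that*

$$
Aw=Dw,\qquad D:=\theta(I-T)+\theta^{-1}T. \tag{2.1}
$$

*Proof.* Let $x=[u;v]$ be an eigenvector. Multiplying out (1.2) gives

$$
(2-\eta)\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}x=\eta\begin{pmatrix}I&AB^T\\0&I\end{pmatrix}x .
$$

Both matrices are nonsingular, so $\eta\neq0,2$. The second block row says that $v=-\theta^{-1}Bu$, whence $u\ne0$. The first then becomes $AKu=\theta u+\theta^{-1}B^TBu$. This is (2.1) for $w=Ku$, which we may normalize. ∎

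**Theorem 2.2** (Simoncini and Benzi [9]). *Under the standing assumptions, let $\alpha>0$ and let $\eta$ be an eigenvalue of (1.2).*

1. *If $\eta$ is not real, then*

$$
\frac{(\alpha+\frac12\lambda_n)\lambda_n}{3\alpha^2}<\Re(\eta)<\min\Big\{2,\frac{4\alpha}{\alpha+\lambda_n}\Big\}, \tag{2.2}
$$

$$
\frac{\lambda_n^2}{3\alpha^2+\frac14\lambda_n^2}<|\eta|^2\le\frac{4\alpha}{\alpha+\alpha(1+\sigma_1^2/\alpha^2)^{-1}+\lambda_n}. \tag{2.3}
$$

2. *If $\eta$ is real, then $\eta>0$, $\lambda_1>0$, and*

$$
\min\Big\{\frac{2\lambda_n}{\alpha+\lambda_n},\ \frac{2\sigma_m^2/\varrho}{\alpha+\sigma_m^2/\varrho}\Big\}\le\eta\le\frac{2\rho}{\alpha+\rho}<2, \tag{2.4}
$$

*where $\varrho=\lambda_1(1+\sigma_m^2/\alpha^2)$ and $\rho=\lambda_1(1+\sigma_1^2/\alpha^2)$.*

*Proof.* Take $\alpha=1$, and let $\theta$, $w$, $D$ be as in Lemma 2.1.

*Nonreal $\eta$.* Put $a=w^*Aw\in[\lambda_n,\lambda_1]$ and $t=w^*Tw\in[0,t_1]$. By (2.1), $a=(1-t)\theta+t/\theta$. Multiplication by $\eta(2-\eta)$ turns this into

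$$
(1+a)\eta^2-2(a+2t)\eta+4t=0 .
$$

This real quadratic has the roots $\eta$ and $\bar\eta$, and its discriminant is negative. Hence

$$
\Re(\eta)=\frac{a+2t}{1+a},\qquad |\eta|^2=\frac{4t}{1+a},\qquad a^2<4t(1-t)\le1. \tag{2.5}
$$

In particular $\lambda_n\le a<1$ and $a^2/4<t<1$. Therefore

$$
\frac{(1+\frac12\lambda_n)\lambda_n}{3}\le\frac a2<\Re(\eta)<\frac{2+a}{1+a}\le\min\Big\{2,\frac{3}{1+\lambda_n}\Big\},
$$

$$
\frac{\lambda_n^2}{2}\le\frac{a^2}{2}<|\eta|^2\le\frac{4}{1+a+(1-t)}\le\frac4{1+\lambda_n+(1-t_1)} .
$$

For the upper bound on $|\eta|^2$ we added $1-t$ to the numerator and denominator of $t/(1+a)$, which increases this fraction because it is less than one. Since $1-t_1=(1+\sigma_1^2)^{-1}$, the two chains imply (2.2) and (2.3).

*Real $\eta$.* Write $[\lambda_n,\lambda_1]=[c-r,c+r]$. By (2.1),

$$
\|(D-cI)w\|=\|(A-cI)w\|\le r .
$$

Since $D$ is now real symmetric and $\|w\|=1$, some eigenvalue of $D$ lies within $r$ of $c$. That is,

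$$
\lambda_n\le(1-\tau)\theta+\frac{\tau}{\theta}\le\lambda_1\qquad\text{for some }\tau\in\{0,t_1,\dots,t_m\}. \tag{2.6}
$$

The middle expression is nonzero and has the sign of $\theta$, so $\theta>0$ and $\lambda_1>0$. The right inequality gives $\theta\le\lambda_1/(1-t_1)=\rho$. If $\tau\neq0$, it also gives $\theta\ge t_m/\lambda_1=\sigma_m^2/\varrho$. If $\tau=0$, the left inequality gives $\theta\ge\lambda_n$. Finally, $\eta=2\theta/(1+\theta)$ is an increasing function of $\theta>0$ with values in $(0,2)$, and (2.4) follows. ∎

The real case is short because $\tau$ in (2.6) is an *eigenvalue* of $T$. When $m<n$, a Rayleigh quotient of $T$ can fall in the gap $(0,t_m)$, so testing (2.1) against $w$ does not by itself give a lower bound involving $\sigma_m$. Taking norms preserves the gap.

In the nonreal case, the relation $a=(1-t)\theta+t/\theta$ is a rescaled form of equation (2.11) of [9]. The saving there comes from writing it in terms of $\eta$ and keeping $t$ and $1-t$ together.

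*Remark 2.1.* The identities in (2.5) also give $|\eta-1|^2=(1-a)/(1+a)$. Restoring $\alpha$, we find that every nonreal eigenvalue satisfies

$$
|\eta|^2\le\frac{4\alpha\sigma_1^2}{(\alpha+\lambda_n)(\alpha^2+\sigma_1^2)},\qquad
\frac{\alpha-\lambda_1}{\alpha+\lambda_1}\le|\eta-1|^2\le\frac{\alpha-\lambda_n}{\alpha+\lambda_n}. \tag{2.7}
$$

## 3. Real spectrum and clustering

For positive definite $A$, Theorem 3.1 of [9] states that the spectrum is real when $\alpha\le\frac12\lambda_n$. The inequality in (2.5) already contains this, without the factor $\frac12$.

**Theorem 3.1.** *In addition to the standing assumptions, let $A$ be positive definite. If $0<\alpha\le\lambda_n$, then every eigenvalue of (1.2) is real.*

*Proof.* With $\alpha=1$, a nonreal eigenvalue forces $\lambda_n\le a<1$ by (2.5). ∎

No larger threshold works for all $B$. Take $m=n=1$, $\alpha=B=1$, and $A=\lambda\in(0,1)$. The pencil in the proof of Lemma 2.1 then has the characteristic equation $\theta^2-2\lambda\theta+1=0$, so neither $\theta$ nor $\eta$ is real.

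The condition of [9, Corollary 3.2] follows in the same way.

**Corollary 3.2.** *In addition to the standing assumptions, let $0<\lambda_n<2\sigma_1$. If $0<\alpha\le\lambda_n\sigma_1/\sqrt{4\sigma_1^2-\lambda_n^2}$, then every eigenvalue of (1.2) is real.*

*Proof.* With $\alpha=1$ the hypothesis reads $\lambda_n^2\ge4t_1$. A nonreal eigenvalue would give $\lambda_n^2\le a^2<4t\le4t_1$ by (2.5). ∎

We next obtain an explicit form of the clustering near $0$ and $2$ described in [9, Proposition 3.3]. The eigenvalue count, deduced there from the theory of overdamped systems, follows here by continuity.

**Proposition 3.3.** *In addition to the standing assumptions, let $0<\alpha<\lambda_n$, and put $\varepsilon=2\alpha/(\alpha+\lambda_n)<1$. Counted with algebraic multiplicity, $m$ eigenvalues of $\mathcal P^{-1}\mathcal A$ lie in $(0,\varepsilon]$ and the other $n$ lie in $[2-\varepsilon,2)$.*

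*Proof.* Take $\alpha=1$. By Theorems 3.1 and 2.2, every eigenvalue $\eta$ lies in $(0,2)$. By (2.6), a convex combination of $\theta$ and $1/\theta$ is at least $\lambda_n$. Thus $\theta\ge\lambda_n$ or $\theta\le1/\lambda_n$, which means $\eta\ge2-\varepsilon$ or $\eta\le\varepsilon$.

The same holds with $sB$ in place of $B$ for every $s\in(0,1]$. The preconditioned matrix depends continuously on $s\in[0,1]$. At $s=0$ it equals $2(\mathcal H+I)^{-1}\mathcal H$, which has $m$ zero eigenvalues and $n$ eigenvalues in $[2-\varepsilon,2)$. The spectrum stays in the union of the disjoint intervals $[0,\varepsilon]$ and $[2-\varepsilon,2]$, so the number of eigenvalues in each is independent of $s$. ∎

## 4. Numerical illustration

Table 4.1 compares the upper bounds on $|\eta|$ from (2.3) and (2.7) for the groundwater flow problem of [9, section 4]. No new eigenvalue computation is involved. The second and fourth columns are rounded from [9, Table 4.4], and the third is evaluated from the reported values $\lambda_n=0.0017$ and $\sigma_1=2.611$.

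**Table 4.1.** *Largest modulus of a nonreal eigenvalue and its upper bounds.*

| $\alpha$ | $\max\lvert\eta\rvert$ | Bound from (2.7) | Bound from (2.3) |
|---|---|---|---|
| 0.3 | 1.979 | 1.981 | 1.982 |
| 0.5 | 1.960 | 1.961 | 1.962 |
| 1.0 | 1.866 | 1.866 | 1.882 |
| 3.0 | 1.312 | 1.313 | 1.596 |
| 5.0 | 0.926 | 0.926 | 1.497 |

In this example, (2.7) removes nearly all the slack that the upper bound in (2.3) has for large $\alpha$.

## 5. Conclusions

The bounds of Simoncini and Benzi follow, under their original hypotheses, from the identity $Aw=(\theta(I-T)+\theta^{-1}T)w$. The nonreal case needs only the coefficients and discriminant of a real quadratic, and the real case needs only the residual bound for a symmetric matrix. For positive definite $A$, the same two steps give a real spectrum when $\alpha\le\lambda_n$, and cluster intervals independent of $B$ when $\alpha<\lambda_n$.
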